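\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ps}{\varphi^{\#}}
\newcommand{\Dn}{\hat D_n}
\DeclareMathOperator{\vol}{vol}

\title{Necessary and sufficient conditions for the consistency of the kernel-based minimum dual phi divergence estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel-based minimum dual $\varphi$-divergence estimator (MD$\varphi$DE) of Al Mohamad inserts a kernel density estimator into the dual representation of a divergence. Its general consistency theorem assumes uniform convergence of the kernel estimator and boundedness of two implicit random quantities. We replace these assumptions by explicit conditions and prove that they are necessary. Put $\ps(t)=t\varphi'(t)-\varphi(t)$. The estimator is consistent in every compact, continuous and identifiable model on $\R^d$ if and only if $\ps$ is bounded and the window satisfies $w_n\to0$ and $nw_n^d\to\infty$. For such windows, it is consistent under Wald's conditions if and only if $\ps(2t)-\ps(t)$ is bounded, and in all compact models without narrow spikes if and only if the divergence is bounded. The positive results hold almost surely, for data-driven windows and under misspecification. In the other direction, the Hellinger estimator can fail to choose between two given densities, and it can converge to a wrong value in the Weibull model.
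\end{abstract}

\section*{Introduction}
The consistency of maximum likelihood is well understood. By the argument of Wald \cite{Wald}, it holds in a compact, continuous and identifiable model when the supremum of the log-likelihood ratios is integrable. The examples of Bahadur \cite{Bahadur} and Ferguson \cite{Ferguson} show that this last condition cannot be dropped. We ask the corresponding questions for a robust competitor built on $\varphi$-divergences. For a convex function $\varphi$ and $Q\ll P$, the divergence is
\[D_\varphi(Q,P)=\int\varphi\Big(\frac{dQ}{dP}\Big)dP.\]
The power divergences correspond to $\varphi_\gamma(t)=(t^\gamma-\gamma t+\gamma-1)/(\gamma(\gamma-1))$. The value $\gamma=1/2$ gives the Hellinger divergence, and the limit $\gamma=0$ gives the likelihood.

In continuous models, Beran \cite{Beran} minimized the Hellinger distance between the model and a kernel estimator. This plug-in method was extended in \cite{ParkBasu,Hooker,KB}, and Hjort \cite{Hjort} has recently replaced the kernel estimator by a larger parametric fit. A second method starts from the dual representation of Liese and Vajda \cite{LV} and Broniatowski and Keziou \cite{BK}, in which the true distribution enters only through an expectation. Al Mohamad \cite{AM} combined the two ideas. His estimator, the kernel-based MD$\varphi$DE, is studied further in \cite{Thesis,AMB}.

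The general consistency theorem for this estimator is in \cite[Section 2.2]{AM}. It gives convergence in probability for twice differentiable $\varphi$. The kernel estimator must converge uniformly, which excludes unbounded densities and point-mass outliers. Two random quantities $\mathcal A_n$ and $\mathcal B_n$, which contain the reciprocal of the kernel estimator and unknown intermediate points, must also remain bounded. The difficulty is that the criterion evaluates the model and the kernel estimator at the observations. The $L^1$ argument used for plug-in estimators therefore does not apply. Related averages in nonparametric divergence estimation are usually handled by assuming smooth densities bounded away from zero, as in \cite{Moon}.

We determine exactly which functions $\varphi$ give consistency in each of three classes of models. For the largest class, we also determine the windows. To our knowledge, no necessary condition was known for this estimator. The sufficient conditions ask for no smoothness, boundedness or positivity of the true density, and the main one applies to an arbitrary true distribution.

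Several ingredients are borrowed. Boundedness of $\ps$ is the condition used by Park and Basu \cite{ParkBasu} as a sufficient one for plug-in estimators. Replacing the logarithm by a bounded function is also the idea behind $\rho$-estimation \cite{BBS}. The window conditions are those of Devroye's theorem on $L^1$ consistency \cite{Devroye}; see \cite{DP} for random windows. Our counting lemma and its use with concentration follow the theory of kernel regression \cite{DW,DK}. The compactness argument is Wald's, and the countable counterexamples adapt the ideas of Bahadur and Ferguson.

Section 1 defines the estimator and the conditions on $\varphi$. Section 2 states the main theorem, proves sufficiency and treats power divergences. Section 3 proves necessity, and Section 4 collects some remarks.

\section{The dual representation and the kernel-based estimator}
\subsection{Definitions}
Throughout, $\varphi:(0,\infty)\to[0,\infty)$ is convex, continuously differentiable, and vanishes at $1$ and nowhere else. Values at $0$ and $\infty$ are limits. The function $\ps(t)=t\varphi'(t)-\varphi(t)$ is continuous and nondecreasing, with $d\ps(t)=t\,d\varphi'(t)$. We put
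\[A(u,v)=u\varphi'(u/v)\quad(u>0,\ v\ge0),\qquad A(0,v)=0.\]

The observations $y_1,y_2,\dots$ are i.i.d.\ with law $P_T$ on $\R^d$. We write $P_n$ for the empirical measure and $Pg$ for $\int g\,dP$. Let $P_T=p_T\,dx+P_s$ be the Lebesgue decomposition. We take $p_T=\infty$ on a Lebesgue null set carrying $P_s$, and $p_T<\infty$ elsewhere. For a finite-valued density $q$, let
\[D(q)=\int_{\{p_T>0\}}\varphi\Big(\frac q{p_T}\Big)p_T\,dx+\varphi'(\infty)\int_{\{p_T=0\}}q\,dx+\varphi(0)P_s(\R^d),\]
with $0\cdot\infty=0$. This is the usual extension of $D_\varphi(Q,P_T)$ to the case where $Q\ll P_T$ may fail. It vanishes only when $Q=P_T$.

The kernel is a bounded probability density $K(x)=k(|x|)$ with $k$ nonincreasing. Put $K_w=w^{-d}K(\cdot/w)$, $f_n=f_{n,w}=K_w*P_n$ and $\epsilon=K(0)/(nw^d)$. Then
\begin{equation}\label{eq:basic}
f_n(y_i)\ge\epsilon,\qquad f_n\le n\epsilon,\qquad K_w(x)\le\frac1{\vol B(0,|x|)}\quad\text{for all }w>0.
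\end{equation}
Windows $w_n$, possibly random, are \emph{admissible} if almost surely $\underline w_n\le w_n\le\overline w_n$ for all large $n$, where the bounds are deterministic, $\overline w_n\to0$ and $n\underline w_n^d\to\infty$.

Let $\{p_\phi:\phi\in\Phi\}$ be a family of finite-valued densities indexed by a metric space. The kernel-based MD$\varphi$DE of \cite{AM} minimizes $\phi\mapsto\Dn(p_\phi)$, where
\begin{equation}\label{eq:crit}
\Dn(q)=\int A(q,f_n)\,dx-P_n\ps\Big(\frac q{f_n}\Big).
\end{equation}
Its target $\phi^T$ is the minimizer of $D(p_\phi)$. As in \cite[Theorem 5.7]{vdV}, we allow any sequence such that
\begin{equation}\label{eq:min}
\Dn(p_{\hat\phi_n})\le\Dn(p_{\phi^T})+o(1)\quad\text{almost surely}.
\end{equation}
The estimator is \emph{consistent in a model} if, for every $\phi^T\in\Phi$, every such sequence converges in probability to $\phi^T$ when $P_T=P_{\phi^T}$. Our counterexamples apply to exact minimizers as well.

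A model is called \emph{compact} if $\Phi$ is compact, $\phi\mapsto P_\phi$ is injective, and $\phi\mapsto p_\phi(x)$ is continuous for every $x$. Its envelope $F=\sup_\phi p_\phi$ is then finite and measurable. A \emph{Wald model} is a compact model with $P_\phi\log(F/p_\phi)<\infty$ for every $\phi$. Every two-point model is one, because $\int F\le2$. Finally, put $g^{[r]}(x)=\sup_{|z-x|<r}g(z)$. A model is \emph{spike-free} if
\[W=\sup_\phi\int p_\phi^{[1]}\,dx<\infty.\]
For instance, unimodal densities on $\R$ bounded by $h$, and their mixtures, have $W\le1+2h$.

\subsection{Three conditions on the divergence}
We shall use the following conditions.
\begin{itemize}
\item[(C1)] $\ps$ is bounded.
\item[(C2)] $b_\varphi=\sup_{t>0}\{\ps(2t)-\ps(t)\}<\infty$.
\item[(C3)] $\varphi(0)+\varphi'(\infty)<\infty$, that is, the divergence is bounded.
\end{itemize}
Condition (C1) holds for the triangular divergence $(t-1)^2/(t+1)$, and for the negative exponential disparity, where $\ps(t)=e^{1-1/t}-1$. The Jensen--Shannon divergence has $\ps(t)=\log\frac{1+t}2$ and satisfies (C2) and (C3) only. For power divergences, $\ps(t)=(t^\gamma-1)/\gamma$. None of them satisfies (C1), only $\gamma=0$ satisfies (C2), and (C3) means $0<\gamma<1$.

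\begin{lemma}\label{lem:A}
We have $\ps(0)=-\varphi(0)$, and (C1) implies (C2) and (C3). Under (C2) or (C3), we have $\varphi'(\infty)<\infty$, $\ps(t)=o(t)$ at infinity, $|A(u,v)|\le c(u+v)$ for some constant $c$, and
\begin{equation}\label{eq:dual}
D(q)=\int A(q,p_T)\,dx-P_T\ps(q/p_T).
\end{equation}
Moreover $A$ is then continuous on $[0,\infty)^2$, except possibly at the points $(0,v)$ with $v>0$. Under (C3) it is continuous everywhere, and for each $\delta>0$ there is $c_\delta$ such that
\begin{equation}\label{eq:Acont}
|A(u,v)-A(u,v')|\le\delta(u+v+v')+c_\delta\min(u,|v-v'|).
\end{equation}
\end{lemma}
\begin{proof}
For $t\le1$, convexity gives $t|\varphi'(t)|\le\varphi(0)-\varphi(t)$ and $\ps(t)\le-\varphi(t)$. Hence $\ps(0)=-\varphi(0)$, and $t\varphi'(t)\to0$ at $0$ if $\varphi(0)<\infty$. Under (C2), split $\varphi'(t)=\int_1^t s^{-1}d\ps(s)$ into dyadic intervals. This gives $\varphi'(\infty)\le2b_\varphi$ and $t|\varphi'(t)|\le2b_\varphi$ for $t\le1$. The implications from (C1), the bound on $A$ and its continuity follow. Also $\ps(t)/t=\varphi'(t)-\varphi(t)/t\to0$ at infinity. Formula \eqref{eq:dual} follows from $v\varphi(u/v)=A(u,v)-v\ps(u/v)$.

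By homogeneity it suffices to prove \eqref{eq:Acont} when $u+v+v'=1$. The subset of this simplex where the left side is at least $\delta$ is compact, and $\min(u,|v-v'|)$ is positive on it.
\end{proof}

\section{Asymptotic properties of the estimator}
\subsection{Consistency}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $d$, $K$, $\varphi$ and deterministic windows $w_n>0$.
\begin{enumerate}
\item[(a)] The kernel-based MD$\varphi$DE is consistent in every compact model if and only if (C1) holds, $w_n\to0$ and $nw_n^d\to\infty$.
\end{enumerate}
Suppose now that $w_n\to0$ and $nw_n^d\to\infty$.
\begin{enumerate}
\item[(b)] It is consistent in every Wald model if and only if it is consistent in every two-point model, and this happens if and only if (C2) holds.
\item[(c)] It is consistent in every compact spike-free model if and only if (C3) holds.
\end{enumerate}
In each positive case, convergence is almost sure and holds for all admissible random windows.
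\end{theorem}

Sufficiency follows from Theorems \ref{thm:general} and \ref{thm:wald}, which also cover misspecification. Necessity follows from Propositions \ref{prop:phi} and \ref{prop:window}. We use four published results.
\begin{enumerate}
\item[(R1)] If changing one of $n$ independent arguments changes $Z$ by at most $c/n$, then $\Prob(Z>\E Z+\delta)\le e^{-2n\delta^2/c^2}$ \cite{McD}.
\item[(R2)] For a finite singular measure $P_s$, we have $h^{-d}P_s(B(x,h))\to\infty$ as $h\to0$, for $P_s$-almost every $x$ \cite[Theorem 7.15]{Rudin}.
\item[(R3)] A uniformly bounded class of measurable functions which depends pointwise continuously on a compact parameter is Glivenko--Cantelli, that is, $\sup_g|P_ng-P_Tg|\to0$ almost surely \cite[Example 19.8]{vdV}.
\item[(R4)] The image of a uniformly bounded Glivenko--Cantelli class under a continuous function on $\R$ is Glivenko--Cantelli \cite[Theorem 3]{vdVW00}.
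\end{enumerate}

The first lemma controls the dependent sum in \eqref{eq:crit} for every sample. Fix $r\in(0,1]$ with $\kappa=k(2r)>0$, and put $c_K=1/(\kappa\vol B(0,r))$.

\begin{lemma}\label{lem:count}
For all $g\ge0$, $w>0$ and $z_1,\dots,z_N\in\R^d$,
\[\sum_{i=1}^N\frac{g(z_i)}{\sum_{l=1}^NK_w(z_i-z_l)}\le c_K\int g^{[rw]}dx.\]
In particular, $P_n(g/f_n)\le c_K\int g^{[1]}$ when $w\le1$.
\end{lemma}
\begin{proof}
Let $N(x)$ be the number of indices $l$ with $|z_l-x|<rw$. For $x\in B(z_i,rw)$, the $i$th term is at most $w^dg^{[rw]}(x)/(\kappa N(x))$. Average over this ball and sum over $i$. Each $x$ lies in exactly $N(x)$ of the balls.
\end{proof}

The second lemma takes the place of uniform consistency of the kernel estimator.

\begin{lemma}\label{lem:key}
Let $P_T$ be arbitrary and the windows admissible.
\begin{enumerate}
\item Almost surely, $\int\min(1,|f_n-p_T|)\,dx\to0$. If $P_s=0$, then also $\int|f_n-p_T|\,dx\to0$.
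\item Let $G(x,v)$ be measurable in $x$ and lower semicontinuous in $v\in(0,\infty)$, with $0\le G(x,v)\le H(x)$ and $P_TH<\infty$. If $G(x,v)\to0$ as $v\to p_T(x)$ for $P_T$-almost every $x$, then $n^{-1}\sum_iG(y_i,f_n(y_i))\to0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Equip $[0,\infty]$ with the metric $\rho(u,v)=|(1+u)^{-1}-(1+v)^{-1}|$. It satisfies $\rho(u+h,u)\le\min(1,h,h/u)$. Put
\[\Delta_n(w)=P_n\rho(f_{n,w},p_T)+\int\rho(f_{n,w},p_T)\,dx.\]
The first three steps show that $\Delta_n\to0$ almost surely, uniformly on $[\underline w_n,\overline w_n]$.

\emph{Step 1: expectation.} Let $w$ be deterministic, with $w\to0$ and $\epsilon\to0$. Then $K_w*p_T\to p_T$ in $L^1$. Given $\delta>0$, choose a compact Lebesgue null set $Z$ with $P_s(Z^c)\le\delta$, and $h>0$ such that the $h$-neighborhood of $Z$ has volume at most $\delta$. Then
\[\int\min(1,K_w*P_s)\,dx\le2\delta+\int_{|x|\ge h/w}K\,dx,\]
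so the left side tends to $0$. By (R2), $K_w*P_s(x)\ge\kappa w^{-d}P_s(B(x,rw))\to\infty$ for $P_s$-almost every $x$. Therefore $m=K_w*P_T$ satisfies $\rho(m,p_T)\to0$ in $P_T$-measure. Given $y_1=x$, the variable $f_n(x)$ has mean $\epsilon+(1-1/n)m(x)$ and variance at most $\epsilon m(x)$. Chebyshev's inequality gives $\E\rho(f_n(y_1),p_T(y_1))\to0$.

For the integral, write $f_n=f^a+f^s$, where $f^s$ comes from the observations in $\{p_T=\infty\}$. Then $\rho(f_n,p_T)\le|f^a-p_T|+\min(1,f^s)$. Jensen's inequality gives $\E\int\min(1,f^s)\le\int\min(1,K_w*P_s)\to0$. Since $\E\int f^a=\int p_T$,
\[\E\int|f^a-p_T|=2\int\E(p_T-f^a)_+\le2\int\min\Big\{p_T,\ |p_T-K_w*p_T|+\sqrt{\epsilon K_w*p_T}\Big\}\to0\]
by dominated convergence. Thus $\E\Delta_n(w)\to0$. As the sequence of windows was arbitrary, this is uniform on $[\underline w_n,2\overline w_n]$.

\emph{Step 2: concentration.} Let $f^{(j)}=f_n-K_w(\cdot-y_j)/n$ and
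\[\Delta^{(j)}=\frac1n\sum_{i\ne j}\rho(f^{(j)},p_T)(y_i)+\int\rho(f^{(j)},p_T)\,dx.\]
This does not depend on $y_j$. Lemma \ref{lem:count} with $g=K_w(\cdot-y_j)$ gives
\[n|\Delta_n(w)-\Delta^{(j)}|\le2+\sum_{i\ne j}\frac{K_w(y_i-y_j)}{\sum_{l\ne j}K_w(y_i-y_l)}\le2+c_K\int K^{[r]}.\]
The last integral is finite because $K^{[r]}(x)\le K(x/2)$ for $|x|\ge2r$. By (R1), $\Prob(\Delta_n(w)>\E\Delta_n(w)+\delta)\le e^{-cn\delta^2}$, where $c>0$ depends only on $K$.

\emph{Step 3: uniformity.} The grid $\underline w_n(1+1/n)^l$, $l\ge0$, has $O(n\log n)$ points below $2\overline w_n$. By the Borel--Cantelli lemma, $\Delta_n\to0$ uniformly on these points, almost surely. If $w$ lies between consecutive points $u$ and $u'$, and $\theta=(1+1/n)^d$, monotonicity of $k$ gives $\theta^{-1}f_{n,u}\le f_{n,w}\le\theta f_{n,u'}$. Hence $\Delta_n(w)\le\Delta_n(u)+\Delta_n(u')+4(\theta-1)$.

\emph{Step 4: conclusion.} On $\{p_T\le M\}$ we have $\min(1,|f_n-p_T|)\le(M+2)^2\rho(f_n,p_T)$, and the complement has volume at most $1/M$. If $P_s=0$ and $M\ge1$, then
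\[\int|f_n-p_T|=2\int(p_T-f_n)_+\le2\int(p_T-M)_++2M\int\min(1,|f_n-p_T|).\]
Letting $n$ and then $M$ tend to infinity proves part 1.

For part 2, put $G_\delta(x)=\sup\{G(x,v):\rho(v,p_T(x))<\delta\}$. This is measurable, since rational $v$ suffice, and $P_TG_\delta\to0$ as $\delta\to0$. For every $M$,
\[\frac1n\sum_iG(y_i,f_n(y_i))\le P_nG_\delta+P_n(H1_{H>M})+M\Delta_n(w_n)/\delta.\]
Apply the strong law of large numbers, then let $\delta\to0$ and $M\to\infty$.
\end{proof}

\subsection{General result}
The next theorem does not require compactness or a correctly specified model.

\begin{theorem}\label{thm:general}
Let (C3) hold and let the windows be admissible. Assume that:
\begin{enumerate}
\item the class $\{p_\phi/(p_\phi+p_T):\phi\in\Phi\}$ is $P_T$-Glivenko--Cantelli;
\item either (C1) holds or the model is spike-free;
\item either $P_s=0$, or $\sup_\phi\int(p_\phi-M)_+\to0$ as $M\to\infty$ and all $p_\phi$ are bounded by a finite measurable function $F$.
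\end{enumerate}
Then $\sup_\phi|\Dn(p_\phi)-D(p_\phi)|\to0$ almost surely. If moreover $\inf_{\phi\notin U}D(p_\phi)>D(p_{\phi^T})$ for every neighborhood $U$ of $\phi^T$, then $\hat\phi_n\to\phi^T$ almost surely.
\end{theorem}
\begin{proof}
We compare \eqref{eq:crit} and \eqref{eq:dual} term by term. By \eqref{eq:Acont},
\[\int|A(p_\phi,f_n)-A(p_\phi,p_T)|\le3\delta+c_\delta\int\min(p_\phi,|f_n-p_T|).\]
The last integral is at most $\int|f_n-p_T|$. For $M\ge1$ it is also at most $\int(p_\phi-M)_++M\int\min(1,|f_n-p_T|)$. By assumption 3 and Lemma \ref{lem:key}, it tends to $0$ uniformly in $\phi$.

For the sum, put $\psi_M(t)=\ps(\min(t,M))$. By Lemma \ref{lem:A}, there are numbers $\delta_M\to0$ with $0\le\ps(t)-\psi_M(t)\le\delta_Mt$. Under (C1) we may also require $\ps-\psi_M\le\delta_M$. Replacing $\ps$ by $\psi_M$ changes $P_T\ps(p_\phi/p_T)$ by at most $\delta_M$. It changes $P_n\ps(p_\phi/f_n)$ by at most $\delta_M$ under (C1). In a spike-free model the change is at most $c_KW\delta_M$ once $w_n\le1$, by Lemma \ref{lem:count}. It therefore suffices to treat $\psi_M$ for fixed $M$.

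Take $F=\infty$ if $P_s=0$, and consider the bounded function
\[G(x,v)=\sup_{u\in[0,\infty),\ u\le F(x)}\big|\psi_M(u/v)-\psi_M(u/p_T(x))\big|.\]
It tends to $0$ as $v\to p_T(x)$. When $0<p_T(x)<\infty$, this holds because $s\mapsto\psi_M(e^s)$ is uniformly continuous. When $p_T(x)=\infty$ and $P_s\ne0$, it holds because $F(x)<\infty$. Lemma \ref{lem:key} now gives
\[\sup_\phi\big|P_n\psi_M(p_\phi/f_n)-P_n\psi_M(p_\phi/p_T)\big|\to0.\]
Finally, $\psi_M(t)$ is a continuous function of $t/(1+t)\in[0,1]$. By assumption 1 and (R4), $(P_n-P_T)\psi_M(p_\phi/p_T)\to0$ uniformly in $\phi$. This proves the uniform convergence. With \eqref{eq:min} it gives $D(p_{\hat\phi_n})\le D(p_{\phi^T})+o(1)$, and the last assertion follows.
\end{proof}

\begin{remark}\label{rem:compact}
A compact model satisfies assumptions 1 and 3 for \emph{every} $P_T$. The first follows from (R3). The third holds because the model is compact in $L^1$, by Scheff\'e's lemma. By Fatou's lemma, $D(p_\phi)$ is lower semicontinuous, so a unique minimum is well separated. This proves sufficiency in Theorem \ref{thm:main}(a) and (c). Assumption 1 also holds for every $P_T$ if the densities form a pointwise measurable VC-subgraph class \cite[Lemma 2.6.18, Theorems 2.4.3 and 2.6.7]{vdVW96}.
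\end{remark}

The theorem also says something about an arbitrary $\varphi$. For $M>1$, let $\varphi_{[M]}$ equal $\varphi$ on $[1/M,M]$ and be continued by its tangents, in the spirit of the Winsorized divergences of \cite{BPLL}. It satisfies (C1). Its criterion $\hat D_{n,M}$ is obtained from \eqref{eq:crit} by clipping the ratio $q/f_n$ to $[1/M,M]$. Let $D_M$ be its divergence, and put $R_{n,M}=\sup_\phi|\Dn(p_\phi)-\hat D_{n,M}(p_\phi)|$.

\begin{corollary}\label{cor:tail}
Let $\varphi$ be arbitrary, the windows admissible, and assumptions 1 and 3 satisfied. Suppose that $D(p_\phi)$ is finite and $\sup_\phi|D(p_\phi)-D_M(p_\phi)|\to0$. Then $\sup_\phi|\Dn(p_\phi)-D(p_\phi)|\to0$ in outer probability if and only if
\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\limsup_{n\to\infty}\Prob^*(R_{n,M}>\delta)=0\quad\text{for all }\delta>0.
\end{equation}
\end{corollary}
\begin{proof}
Write $\Dn-D=(\Dn-\hat D_{n,M})+(\hat D_{n,M}-D_M)+(D_M-D)$, and apply Theorem \ref{thm:general} to the middle term.
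\end{proof}

By Dini's theorem, the hypothesis on $D_M$ holds in a compact model whenever $D(p_\phi)$ is finite and continuous. The bounds on $\mathcal A_n$ and $\mathcal B_n$ in \cite{AM} serve to obtain uniform convergence of the criterion. In this setting, \eqref{eq:tail} is the weakest condition that does so.

\subsection{Result under Wald's condition}
Under (C2) the criterion itself need not converge. We work with its differences.

\begin{theorem}\label{thm:wald}
Let (C2) hold and let the windows be admissible. Assume that:
\begin{enumerate}
\item the model is compact and $P_s=0$;
\item $\phi^T$ is the only minimizer of $D(p_\phi)$, and $D(p_{\phi^T})<\infty$;
\item $p_{\phi^T}>0$ $P_T$-almost surely, and $P_T\log(F/p_{\phi^T})<\infty$.
\end{enumerate}
Then $\hat\phi_n\to\phi^T$ almost surely.
\end{theorem}
\begin{proof}
Write $q_0=p_{\phi^T}$. By \eqref{eq:dual}, $\ps(q_0/p_T)$ is $P_T$-integrable. For $U$ in a countable base of $\Phi$ and $M\in\mathbb N$, put $F_U=\sup_{\phi\in U}p_\phi$ and
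\[g_{U,M}(x,v)=\max\big\{-M,\ \ps(F_U(x)/v)-\ps(q_0(x)/v)\big\}.\]
This function is continuous in $v$. By (C2), it is at most $b_\varphi(1+\log_2(F/q_0))$, which is integrable and does not depend on $v$. Apply Lemma \ref{lem:key} to $|g_{U,M}(x,v)-g_{U,M}(x,p_T(x))|$, and use the strong law. Almost surely, $f_n\to p_T$ in $L^1$ and
\[P_ng_{U,M}(\cdot,f_n)\to P_Tg_{U,M}(\cdot,p_T)\quad\text{for all }U\text{ and }M.\]

Fix such an outcome, and suppose that $\hat\phi_n\to\phi$ along a subsequence. Extracting again, we may assume $f_n\to p_T$ almost everywhere. Let $U$ decrease to $\{\phi\}$ and $M$ increase to infinity. Monotone convergence gives
\[\limsup P_n\big[\ps(p_{\hat\phi_n}/f_n)-\ps(q_0/f_n)\big]\le T:=P_T\big[\ps(p_\phi/p_T)-\ps(q_0/p_T)\big].\]
The integrals in \eqref{eq:crit} are uniformly bounded by Lemma \ref{lem:A}, so \eqref{eq:min} forces $T>-\infty$. Hence either $\varphi(0)<\infty$, in which case (C3) holds, or $p_\phi>0$ $P_T$-almost surely. In both cases $A$ is continuous at $(p_\phi(x),p_T(x))$ and at $(q_0(x),p_T(x))$, for almost every $x$.

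The dominating functions $c(p_{\hat\phi_n}+f_n)$ and $c(q_0+f_n)$ converge in $L^1$. Therefore $\int A(p_{\hat\phi_n},f_n)\to\int A(p_\phi,p_T)$, and likewise for $q_0$. We obtain
\[0\ge\liminf\big[\Dn(p_{\hat\phi_n})-\Dn(q_0)\big]\ge D(p_\phi)-D(q_0).\]
Thus $\phi=\phi^T$, and compactness ends the proof.
\end{proof}

\subsection{Power divergences with $\gamma\in(0,1)$}
These divergences satisfy (C3) only. Theorem \ref{thm:general} covers them, for every $P_T$, in compact families of Gaussian mixtures or of generalized Pareto densities with positive shape. Two examples show the role of the spike-free condition.

\begin{example}
Consider $\mathcal N(\mu,\sigma^2)$ with $\mu\in\R$ and $\sigma\ge\sigma_0>0$. The densities are unimodal and uniformly bounded. They form a VC-subgraph class, since their logarithms are quadratic polynomials. The criterion therefore converges uniformly for all admissible windows and every $P_T$, point-mass contamination included. For these values of $\gamma$, the Gaussian location example of \cite[Section 2.5]{AM} was worked out for a fixed window with $w^2>1/2$.

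If all $\sigma>0$ are allowed, the criterion tends to $-\infty$ when $\mu=y_1$ and $\sigma\to0$. Under (C1), in contrast, Theorem \ref{thm:general} gives consistency in the whole Gaussian family.
\end{example}

\begin{example}
Consider the Wald model $p_\phi(x)=\phi x^{\phi-1}e^{-x^\phi}1_{x>0}$, with $\phi\in[a,b]$, $0<a<1$ and $\phi^T>a$. Let $w_n=n^{-s}$ with $0<s<1$. We claim that every minimizer of the criterion converges in probability to the wrong value $a$ if
\[\frac{1-a}{\phi^T}>s+\frac1\gamma.\]
This holds for the Hellinger divergence with $w_n=n^{-1/5}$, $a=0.1$ and $\phi^T=0.3$.

Indeed, $\Dn(p_\phi)=O(1)-S_n(\phi)/\gamma$ uniformly in $\phi$, where $S_n(\phi)=P_n(p_\phi/f_n)^\gamma$. Let $y_{(1)}$ be the smallest observation. Then $n^{1/\phi^T}y_{(1)}$ has law $P_T$, so
\[S_n(a)\ge\frac1n\Big(\frac{w_np_a(y_{(1)})}{K(0)}\Big)^\gamma\to\infty\quad\text{in probability}.\]
Fix $\delta>0$. There are $x_0>0$ and $c$ such that, for all $\phi\ge a+\delta$, we have $p_\phi\le p_a/2$ on $(0,x_0]$ and $p_\phi(x)\le c(1+x)^{-2}$ for $x>x_0$. Lemma \ref{lem:count} and the inequality $t^\gamma\le1+t$ give $S_n(\phi)\le2^{-\gamma}S_n(a)+O(1)$ uniformly in these $\phi$. The claim follows.

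The simulations of unbounded Weibull densities in \cite{AM} use asymmetric and varying kernels, which this example does not address.
\end{example}

\subsection{Power divergences with $\gamma\in(-1,0)$}
None of (C1)--(C3) holds here, so a condition on the tails of the model is needed. A deterministic one is enough.

\begin{corollary}
Let $\gamma=-a$ with $0<a<b\le1$, and let the windows be deterministic and admissible. Assume that the model is compact with positive densities and that $P_T$ has a bounded density. Put $G=\sup_\phi p_\phi^{-b}$, and assume that $P_TG<\infty$ and $\limsup_{w\to0}\int G\,(K_w*p_T)<\infty$. Then the criterion converges uniformly in probability. If $\phi^T$ is unique, then $\hat\phi_n\to\phi^T$ in probability.
\end{corollary}
\begin{proof}
We have $\varphi'(t)=(1-t^{-1-a})/(1+a)$ and $\ps(t)=(1-t^{-a})/a$. Separating the ranges $t>M$ and $t<1/M$ gives
\[aR_{n,M}\le2M^{-a}+M^{a-b}\Big(\int f_n^{1+b}G\,dx+P_n(f_n^bG)\Big).\]
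Put $c=(\epsilon+\|p_T\|_\infty)^b$. Jensen's inequality, conditionally on $y_1$, gives
\[\E f_n(x)^{1+b}=\E\big[K_w(x-y_1)f_n(x)^b\big]\le c\,K_w*p_T(x),\qquad\E P_n(f_n^bG)\le c\,P_TG.\]
This proves \eqref{eq:tail}. The first inequality, with $p_T$ and $P_T$ in place of $f_n$ and $P_n$, also bounds $a\sup_\phi|D(p_\phi)-D_M(p_\phi)|$. Corollary \ref{cor:tail} applies, and the minimum is well separated as in Remark \ref{rem:compact}.
\end{proof}

In the Gaussian location model with a bounded mean and a Gaussian kernel, the assumptions hold under the model for every $b<1$, hence for every $\gamma\in(-1,0)$.

\section{Can the conditions be weakened?}
All densities in this section are constant on each cube of a countable disjoint family, and within a model they have the same support. A cube $C$ is \emph{$\eta$-isolated} if $K_w(x-z)\le\eta$ for all $w>0$, all $x\in C$ and all $z$ in the other cubes. The observations outside $C$ then contribute at most $\eta$ to $f_n$ on $C$. By \eqref{eq:basic}, cubes of prescribed sizes can be placed one after another so that each has a prescribed degree of isolation. We therefore specify only sizes and degrees of isolation.

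\subsection{The choice of the divergence}
\begin{proposition}\label{prop:phi}
Let $w_n>0$ be any deterministic sequence. If (C1) fails, there is a compact model with an isolated point $\phi^T$ such that, under $P_{\phi^T}$,
\[\limsup_n\Prob\big(\Dn(p_\phi)\le\Dn(p_{\phi^T})\text{ for some }\phi\ne\phi^T\big)=1.\]
If (C2) fails, the model can be taken to have two points. If (C3) fails, it can be taken spike-free. When $\varphi'(\infty)<\infty$, the criterion is finite and the inequality can be taken strict.
\end{proposition}
\begin{proof}
For $m\ge1$, put $\pi_m=2^{-m-3}$, $n_m=4^m$ and $\epsilon_m=K(0)/(n_mw_{n_m}^d)$. The true density equals $7/16$ on two unit cubes $S_1$ and $S_2$. It equals $a_m$ on each of $N_m\ge n_m^3$ cubes of volume $v_m\le1$, called the cells of level $m$, where $a_mv_mN_m=\pi_m$. These cells are $\eta_m$-isolated, with $\eta_m\le\min(a_m,\epsilon_m)$. Every competing density will lie in $[1/4,1]$ on $S_1\cup S_2$ and will be at least $p_T$ on the cells.

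Let $q_\infty$ equal $5/8$ on $S_1$, $1/4$ on $S_2$ and $p_T$ on the cells. For all our densities, $A(q,f_n)\ge0$ on cells without observations. Its negative part is therefore integrable. Note also that $W\le3^d$ when every $v_m$ equals $1$.

\emph{Case 1: $\varphi'(\infty)=\infty$.} Take $v_m=1$ and choose $\eta_m$ so that $\pi_m\varphi'(a_m/\eta_m)\ge1$. For any sample, infinitely many levels are empty, and each contributes at least $1$ to the integral in \eqref{eq:crit}. Thus $\Dn(p_T)=\Dn(q_\infty)=+\infty$, and both points of this spike-free model are minimizers.

From now on, $\varphi'(\infty)<\infty$. Let $E_m$ be the event that level $m$ contains at least one of the first $n_m$ observations and that none of its cells contains two. Then
\[\Prob(E_m)\ge1-e^{-n_m\pi_m}-n_m^2/N_m\to1.\]
We work on $E_m$ with $n=n_m$. Pick an observation $y$ in a cell $C$ of level $m$, so that $\epsilon_m\le f_n(y)\le2\epsilon_m$. Let $c_m$ denote constants depending only on $m$, $w_{n_m}$, $K$ and $\varphi$. By \eqref{eq:basic}, the contribution of $S_1\cup S_2$ to either term of \eqref{eq:crit} is at most $c_m$ in absolute value.

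For each cell $C'$ of level $l$, let $q_{C'}$ be obtained from $q_\infty$ by moving a mass $\pi_l$ uniformly from $S_1$ to $C'$. Along an enumeration of the cells, $q_{C'}\to q_\infty$ pointwise. Hence $p_T$, $q_\infty$ and the $q_{C'}$ form a compact model indexed by $\{-1,0\}\cup\{1/j:j\ge1\}$, with $p_T$ isolated. Moreover,
\begin{equation}\label{eq:L}
\Dn(q_C)-\Dn(p_T)\le c_m+L\Big(a_m+\frac{\pi_m}{v_m}\Big)-L(a_m),\qquad L(a)=\int_CA(a,f_n)\,dx-\frac1n\ps\Big(\frac a{f_n(y)}\Big).
\end{equation}

\emph{Case 2: $\ps(\infty)=\infty$.} Take $a_m=1$. Then $L(1)\ge-c_m$, while
\[L(1+N_m)\le\varphi'(\infty)-\frac1n\ps\Big(\frac{N_m}{2\epsilon_m}\Big).\]
A large $N_m$ makes the bound in \eqref{eq:L} negative.

\emph{Case 3: $\varphi(0)=\infty$.} Take $v_m=1$, so that the model is spike-free and $L(a_m+\pi_m)\le c_m$. Write $a=a_m=\pi_m/N_m$, with $N_m$ large enough that $a<\epsilon_m$. Put $g=K_w(\cdot-y)/n$. On $C$ we have $g\le f_n\le g+\eta_m$. The function $A(a,\cdot)$ is uniformly continuous on $[0,2\epsilon_m]$. Once $N_m$ is fixed, a small $\eta_m$ therefore ensures
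\[L(a)\ge-1+\int_CA(a,g)\,dx-\frac1n\ps(a/\epsilon_m).\]
Now $\varphi'(a/g)\ge-\int_{a/\epsilon_m}^11_{\{g>a/s\}}\,d\varphi'(s)$ and $d\ps=s\,d\varphi'$. Fubini's theorem gives
\[L(a)\ge-1+\int_{a/\epsilon_m}^1\Big[\frac1n-\frac as\vol\Big\{g>\frac as\Big\}\Big]d\ps(s).\]
The right side does not depend on $y$ or $\eta_m$. Since $\int g=1/n$, the bracket is nonnegative, and for fixed $s$ it tends to $1/n$ as $a\to0$. As $\ps(0)=-\infty$, Fatou's lemma shows that the right side tends to infinity. Choosing first $N_m$ large and then $\eta_m$ small makes the bound in \eqref{eq:L} negative.

\emph{Case 4: (C2) fails.} Let $q$ equal $1/4$ on $S_1\cup S_2$ and $4p_T$ on the cells, and consider the model $\{p_T,q\}$. Put $J_m(a)=\sup_{v\le n_m\epsilon_m}(-A(a,v))_+<\infty$. At most $n_m$ cells are occupied, and each observation in a cell makes a nonpositive contribution to the difference of the sum terms. Keeping only that of $y$, we get
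\[\Dn(q)-\Dn(p_T)\le c_m+n_m\sum_{l\ge1}v_lJ_m(a_l)-\frac1{n_m}\Big[\ps\Big(\frac{2a_m}{\epsilon_m}\Big)-\ps\Big(\frac{a_m}{\epsilon_m}\Big)\Big].\]
Construct the levels by induction. Given the levels below $m$, the failure of (C2) lets us choose $a_m$ so that the last term exceeds $c_m+2+n_m\sum_{l<m}v_lJ_m(a_l)$ in absolute value. Then choose $N_m$ so large that $v_m\le1$ and $n_jv_mJ_j(a_m)\le2^{-m}$ for all $j\le m$. The terms with $l\ge m$ then total at most $1$, and the bound is negative for every $m$.

A failure of (C1) falls under Case 1, 2 or 3. A failure of (C2) falls under Case 1 or 4, and a failure of (C3) under Case 1 or 3.
\end{proof}

\subsection{The choice of the window}
\begin{proposition}\label{prop:window}
Assume (C1), and let the deterministic windows fail at least one of the conditions $w_n\to0$ and $nw_n^d\to\infty$. Then there is a two-point model $\{p_T,q\}$ with $\limsup_n\Prob(\Dn(q)<\Dn(p_T))>0$.
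\end{proposition}
\begin{proof}
We move mass from a cube on which the window has the wrong scale to a cube on which it has the right scale. Put $\tilde A(u,v)=u\varphi'(\infty)-A(u,v)$ and $\beta=\ps-\ps(0)$. Both are nonnegative, and $\beta$ is bounded. Let $C$ be a cube of side $\ell$ on which $p_T=a=\pi/\ell^d$. Suppose that it is $\eta a$-isolated, with $\eta\le1$. Define
\[H_C(\theta)=\int_C\tilde A(\theta a,f_n)\,dx+\frac1n\sum_{y_i\in C}\beta\Big(\frac{\theta a}{f_n(y_i)}\Big),\qquad\tau=\tau_n(\ell)=\min\Big\{n\Big(\frac{w_n}\ell\Big)^d,\frac\ell{w_n}\Big\}.\]
If $q=\theta_Cp_T$ on each cube $C$, then
\[\Dn(p_T)-\Dn(q)=\sum_CZ_C,\qquad Z_C=H_C(\theta_C)-H_C(1).\]
We need three estimates. For fixed $\pi$ and $\theta_C$, they are uniform in the rest of the construction.

(i) \emph{As $\tau\to0$, $Z_C\to0$ uniformly in the sample.} By \eqref{eq:Acont} with $v'=0$, the integral in $H_C(\theta)$ is at most $\delta(\theta\pi+1)+c_\delta\int_C\min(\theta a,f_n)$. By \eqref{eq:basic} and subadditivity of the minimum,
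\[\int_C\min(\theta a,f_n)\le\min\Big\{K(0)\Big(\frac\ell{w_n}\Big)^d,\ \int\min\Big(\theta\pi n\Big(\frac{w_n}\ell\Big)^d,K\Big)\Big\}\to0.\]
Also, $a/f_n(y_i)$ lies between $\pi(w_n/\ell)^d/K(0)$ and $n$ times this number. It is thus uniformly large or uniformly small. Since $\beta(\theta t)-\beta(t)\to0$ both at $0$ and at infinity, (i) follows.

(ii) \emph{If $\theta_C=2$, then $\E|Z_C-\pi\lambda|\to0$ as $\tau\to\infty$ and $\eta\to0$, where $\lambda=\varphi'(\infty)-\varphi(2)>0$.} Here $n\ge\tau^{d+1}\to\infty$, $w_n/\ell\to0$ and $\epsilon/a\to0$. Let $x$ be uniform on $C$ and independent of the sample. Given $x$, the mean of $f_n(x)/a$ is within $\eta$ of $\int_CK_{w_n}(x-z)\,dz$, and its variance is at most $2\epsilon/a$. Hence $f_n(x)/a\to1$ in $L^2$. The same holds for $x=y_1$ conditioned to lie in $C$, since the mean changes by at most $\epsilon/a+2/n$. By continuity and the linear bound on $\tilde A$,
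\[H_C(\theta)\to\pi\{\tilde A(\theta,1)+\beta(\theta)\}=\pi\{\theta\varphi'(\infty)-\varphi(\theta)+\varphi(0)\}\quad\text{in }L^1.\]
Finally, $\lambda=\int_1^2(\varphi'(\infty)-\varphi'(t))\,dt>0$ because $\varphi'(1)=0<\varphi'(\infty)$.

(iii) \emph{$\E H_C(1)\le c\pi$, where $c$ depends only on $\varphi$.} This follows from the linear bound on $\tilde A$, the boundedness of $\beta$, and $\E\int_Cf_n\le2\pi$.

By assumption, $\tau_n(1)\to\tau^*<\infty$ along a subsequence, to which we restrict $n$.

Suppose first that $\tau^*>0$. After a further extraction, either $nw_n^d\to\tau^*$ or $1/w_n\to\tau^*$. Accordingly, $\tau_n(\ell)$ tends to $\tau^*\ell^{-d}$ or to $\tau^*\ell$, and this limit takes every positive value as $\ell$ varies. Take a cube $C_0$ with $(\pi,\theta)=(2/3,1/2)$ and a cube $C_1$ with $(\pi,\theta)=(1/3,2)$. By (i) and (ii), their sides and isolation can be chosen so that eventually $|Z_{C_0}|\le\lambda/12$ and $\E|Z_{C_1}-\lambda/3|\le\lambda/12$. Markov's inequality gives $\Prob(Z_{C_0}+Z_{C_1}>0)\ge2/3$.

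Suppose now that $\tau^*=0$. Then $\tau_n(\ell)\to0$ for every fixed $\ell$. Let $C_0$ be a unit cube with $(\pi,\theta)=(2/3,1/2)$. For $m\ge1$, let $C_m$ have $\theta=2$ and mass $\pi_m>0$, where $\sum_m\pi_m=1/3$ and $\sum_{l>m}\pi_l=o(\pi_m)$. Its side will be $\ell_m=n_m^{1/(d+1)}w_{n_m}$, so that $\tau_{n_m}(\ell_m)=n_m^{1/(d+1)}$. By (i) and (ii), we can choose inductively an increasing sequence $n_m$ and the isolation of $C_m$ so that, at $n=n_m$,
\[\sum_{l<m}|Z_{C_l}|\le\frac{\pi_m}m,\qquad\E|Z_{C_m}-\pi_m\lambda|\le\frac{\pi_m}m.\]
The remaining cubes contribute at least $-\sum_{l>m}H_{C_l}(1)$, whose expectation is $o(\pi_m)$ by (iii). Thus $\sum_CZ_C\ge\pi_m(\lambda-o_P(1))$ at $n=n_m$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Concluding remarks}
\begin{itemize}
\item Among power divergences, the likelihood is the only one whose kernel-based MD$\varphi$DE is consistent in every two-point model. Beran's plug-in Hellinger estimator is consistent in every compact model, because $f_n\to p_T$ in $L^1$. The dual and plug-in methods thus differ in the models they can handle.
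\item Clipping the ratio $p_\phi/f_n$ to a fixed interval $[1/M,M]$ removes this defect for every $\varphi$. With admissible windows, the clipped estimator is strongly consistent in every compact model. Under misspecification, its target is the minimizer of $D_M$.
\item The window conditions are shown to be necessary only in Theorem \ref{thm:main}(a). The counterexamples of Section 3 depend on the window sequence and fail along a subsequence of sample sizes, whereas the Weibull example fails along the whole sequence.
\item We have treated radial nonincreasing kernels. Asymmetric kernels and rates of convergence are not covered.
\end{itemize}

\end{document}
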